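# Bandit Problems with Side Observations: How Often Can Inferior Sampling Be Bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic lower bounds for bandit problems with side observations apply to uniformly good rules. We ask how much can be gained by allowing every rule. The $K$ arm parameters are drawn independently from a common prior under which ties have probability zero. The side observations are i.i.d. on a finite alphabet, with a law that does not depend on the parameters, and the Kullback-Leibler numbers are positive and locally bounded. We show that there is a critical fraction $\alpha$: the expected inferior sampling time can be kept bounded on any smaller fraction of the configurations, and no rule makes it $o(\log t)$ on a larger one. If the best arm does not depend on the side observation, then $\alpha=(1-1/K)^{K-1}$. For two arms, we find the largest $\alpha$ compatible with a given fraction of implicitly revealing configurations. The main result is an inequality of Sperner type. For $1\le r\le h$, configurations in which at least $r$ arms are sometimes best and at least $h$ arms are never best contribute at most $r^re^{-r}/r!+O\big(\sqrt{\log(2h/r)/h}\big)$, uniformly over all such problems. The first term cannot be lowered.

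## I. Introduction

The bound of Lai and Robbins [2] says that a rule which performs well under every configuration of a bandit must pull inferior arms on the order of $\log t$ times by time $t$. Wang, Kulkarni, and Poor [1] found that a side observation $X_t$, seen before each decision, can remove this cost. They call a two-armed configuration *implicitly revealing* if each arm is best for some value of $X_t$. For a finite parameter set, and under a saddle point condition, they construct a single rule whose expected inferior sampling time is bounded at every implicitly revealing configuration and meets their $\log t$ lower bound at all others.

That lower bound is proved for uniformly good rules, and other rules can violate it. For example, a player may guess a number separating the best mean from the others and run the procedure of [12]. The inferior sampling time is then bounded whenever the guess is right, which happens on a set of positive measure. This raises the question studied here: *how far beyond the implicitly revealing configurations can bounded inferior sampling be extended, by any rule at all?*

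Earlier results do not answer it. The optimal constant in front of $\log t$ is known in considerable generality [3]–[5], and bounded or sublogarithmic regret has been obtained under structural conditions [6], [7]. The instance-wise lower bounds in that theory require good performance at every configuration. The bounds for arbitrary rules in [8]–[10] exhibit a hard configuration, but do not measure the set of such configurations. Bayes risk bounds [11] are driven by the small set of near ties. To our knowledge, the question has not been settled even without side observations.

We measure sets of configurations by drawing the arm parameters independently from a common prior. Under the conditions of Section II, our results are as follows.

1. **Critical Fraction:** There is a number $\alpha$ such that bounded inferior sampling is achievable on any fraction of the configurations below $\alpha$. On any fixed fraction above $\alpha$, no rule stays under a suitable multiple of $\log t$, even if it knows the horizon.

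2. **The best arm does not depend on $X_t$:** Here $\alpha=(1-1/K)^{K-1}$, whatever the reward family and the prior. This case includes the traditional bandit.

3. **Mixed Case, with a fraction $\rho$ implicitly revealing:** For two arms, the largest possible $\alpha$ is $\frac12+\rho$ when $\rho\le\frac14$, and $2\sqrt\rho-\rho$ otherwise. For any number of arms, $1-\alpha\ge(1-\rho)^2/16$. Thus bounded inferior sampling is possible on nearly all configurations only if nearly all of them are implicitly revealing.

4. **Mixed Case, with many arms:** This is the main result. Consider configurations with at least $r$ arms that are sometimes best and at least $h$ arms that are never best, where $r+h\le K$. The largest fraction that they can contribute is of exact order $\min(r,h)^{-1/2}$. It is asymptotic to $r^re^{-r}/r!$ as $h/r\to\infty$. The benefit of implicit revelation therefore does not accrue gradually. When many arms are never best, revealing more of the others lowers the bound from about $1/e$ towards zero.

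The closest combinatorial result that we know is due to Fox and Sauermann [13, Theorem 1.4]. In a large hypergraph with edges of size at most $n<K$, they show that a random $K$-set contains exactly one edge with probability at most $K/((K-n)e)+o(1)$. The case $r=1$ of Theorem 6(a) is a counterpart of their bound. Our edges, however, are attached to particular arms, and in Theorem 6(b) their size may be comparable to $K$. Moreover, the decay in $r$ fails for general hypergraphs.

The proofs borrow the random ordering in Lubell's proof of Sperner's theorem [14], the counting of pivotal coordinates from [15], [16], and a moment argument of Campi and Garatti [17]. The change of sample size in Appendix B is of a kind familiar for random convex hulls [18] and in scenario optimization [17], [21].

Section II gives the formulation. Sections III through VI treat the four items above, and the longer proofs are in the appendices.

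## II. General Formulation

There are $K\ge2$ arms. A configuration is a vector $C=(\theta_1,\dots,\theta_K)\in\Theta^K$, where $\Theta\subset\mathbb R$ is a Borel set. At time $t$ the player sees $X_t$, selects an arm $\phi_t=i$, and receives a reward with law $F_{\theta_i}(\cdot|X_t)$, independently of the past. The $X_t$ are i.i.d. on $\mathbf X$ with a law $G$ that does not depend on $C$. The family $F$ is a known Borel kernel with finite means. Rules are measurable, may be randomized, and may depend on the prior $\nu$, a probability measure on $\Theta$.

**Table I. Glossary**

| Notation | Description |
|---|---|
| $\mu_\theta(x)$ | Mean reward under parameter $\theta$ and side observation $x$ |
| $I(\theta,\theta'\mid x)$ | Kullback-Leibler number between the reward laws of $\theta$ and $\theta'$ at $x$ |
| $M_C(x)$ | The best arm at $x$ |
| $R(C)$ | The set of *revealed* arms, $\{M_C(x):x\in\mathbf X\}$ |
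| $V=V(C)$ | The number of revealed arms |
| $T_{inf}(t)$ | The number of $\tau\le t$ with $\phi_\tau\ne M_C(X_\tau)$ |
| $N_C(t)$ | $\mathsf E_C\{T_{inf}(t)\}$ |
| $\Pi$ | The product measure $\nu^K$ |
| $\rho$ | $\Pi(V=K)$, the fraction of implicitly revealing configurations |
| $\beta_r$ | $r^re^{-r}/r!$ |

The following regularity conditions are assumed throughout.

1. $\mathbf X=\{x_1,\dots,x_{|\mathbf X|}\}$ is finite, and $G_{\min}:=\min_xG(x)>0$.
2. For each $x$, $I(\theta,\theta'|x)$ is positive for $\theta\ne\theta'$ and bounded on compact subsets of $\Theta^2$.
3. For each $x$, the law of $\mu_\theta(x)$ under $\nu$ has no atoms.

Let $\Omega$ be the set of configurations whose $K$ means are distinct at every $x$. By Condition 3, $\Pi(\Omega)=1$, and we consider only configurations in $\Omega$. At each of them the regret lies between two positive multiples of $N_C(t)$. Hence "bounded" and "$o(\log t)$" have the same meaning for both criteria.

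The numbers $\beta_r$ are strictly decreasing, since $\beta_{r+1}/\beta_r=(1+1/r)^r/e$. Stirling's bounds give $1/(e\sqrt r)\le\beta_r\le1/\sqrt{2\pi r}$.

## III. The Critical Fraction

### A. Formulation

We use the familiar notion of a confusing alternative [3], [4].

**Definition 1 (Unambiguous Sets).** $C$ is *confusable with* $C'$ if $\theta_i'=\theta_i$ for all $i\in R(C)$, but $M_{C'}\ne M_C$. A set $S\subset\Omega$ is *unambiguous* if no member of $S$ is confusable with another. For a Borel set $D\subset\Omega$, put
$$\alpha(D):=\sup\{\Pi(S):S\subset D\text{ is Borel and unambiguous}\},\qquad\alpha:=\alpha(\Omega).$$

The set $\{V=K\}$ is unambiguous, so $\alpha\ge\rho$.

### B. Lower Bound

**Theorem 1 ($\log t$ Lower Bound).** For every $\eta>0$ there are $c>0$ and $t_0$ such that, for every Borel $D$, every $t\ge t_0$, and every rule,
$$\Pi\{C\in D:N_C(t)\le c\log t\}\le\alpha(D)+\eta.$$
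If $I\le\bar I$ everywhere, one may take $\eta=0$ and any $c<1/\bar I$. Moreover, every rule satisfies
$$\Pi\{C\in D:N_C(t)=o(\log t)\}\le\alpha(D).$$

### C. Scheme with Bounded $N_C(t)$

**Theorem 2 (Tightness).** For every Borel $D$ and every $\eta>0$, there are a rule and a constant $\Gamma<\infty$ such that
$$\Pi\{C\in D:\sup_tN_C(t)\le\Gamma\}\ge\alpha(D)-\eta.$$

The scheme is built from a compact unambiguous set $S$. For a map $f:\mathbf X\to\{1,\dots,K\}$, let $S_f=\{C\in S:M_C=f\}$. Encode an observation $(x_l,y)$ by the real number $l+\pi^{-1}\arctan y$. Let $Q_{f,C}$ be the distribution function of this number under $C$ when arm $f(X_t)$ is pulled.

**Algorithm 1** (parameters $\delta$ and $s_0$). Cycle through the maps $f$ with $S_f\neq\emptyset$, running the following trial for each.

1. Pull arm $f(X_t)$ at every step. Let $\hat Q_s$ be the empirical distribution function of the first $s$ encoded observations of the current trial.
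2. End the trial at the first $s\ge s_0$ for which $\inf_{C\in S_f}\|\hat Q_s-Q_{f,C}\|_\infty>\delta$.

Both theorems are proved in Appendix A. They reduce our question to the evaluation of $\alpha(D)$, which occupies the rest of the paper.

## IV. Best Arm Independent of $X_t$

### A. Formulation

In this case $V=1$ for every configuration. Examples are the traditional bandit, for which $|\mathbf X|=1$, and the family $\mathcal N(\theta x,1)$ with $\mathbf X=\{1,2,3\}$ considered in [1].

### B. Exact Critical Fraction

**Theorem 3 (One Revealed Arm).** Every problem satisfies
$$\alpha(\{V=1\})\le(1-1/K)^{K-1}.$$
If $V=1$ on $\Omega$, then $\alpha=(1-1/K)^{K-1}$.

The inequality is proved in Appendix C. For equality, choose $y$ with $\nu\{\mu_\theta(x_1)>y\}=1/K$. Let $S$ consist of the configurations with exactly one mean above $y$ at $x_1$. That arm is the best one, and any member of $S$ that agrees on it has the same best arm. So $S$ is unambiguous, and $\Pi(S)=(1-1/K)^{K-1}$.

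*Note:* Guessing a separating value is therefore optimal for this criterion. Every rule fails to be $o(\log t)$ on at least half of the two-armed configurations, and on a fraction approaching $1-1/e$ when there are many arms.

## V. Mixed Case: The Role of Implicitly Revealing Configurations

### A. Formulation

We now let $V$ vary with $C$, and ask how much larger than $\rho$ the critical fraction can be.

### B. Two Arms

**Theorem 4 (Two Arms).** If $K=2$, then
$$\alpha\le\begin{cases}\frac12+\rho,&0\le\rho\le\frac14,\\[2pt]2\sqrt\rho-\rho,&\frac14\le\rho\le1.\end{cases}$$
For each $\rho\in[0,1]$, equality holds for a Gaussian problem with $|\mathbf X|=2$.

The inequality is proved in Appendix C.

*Example attaining the bound:* Let $\nu$ be uniform on $\Theta=(0,1)$, let $G$ be uniform on $\{x_1,x_2\}$, and let the rewards be Gaussian with unit variance. Put $\mu_\theta(x_1)=\theta$. Put $\mu_\theta(x_2)=-\theta$ for $\theta<\sqrt\rho$, and $\mu_\theta(x_2)=\theta$ otherwise. A configuration is implicitly revealing exactly when both parameters are below $\sqrt\rho$.

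Let $b=\max(\sqrt\rho,\frac12)$. Let $S$ consist of the implicitly revealing configurations and those with exactly one parameter above $b$. In the latter, that arm is best at both side values, so $S$ is unambiguous as in Section IV. Its measure is $\rho+2b(1-b)$, which equals the bound.

### C. Any Number of Arms

**Theorem 5 (Stability).** Suppose that, for all $C$ outside a set of $\Pi$-measure $\epsilon$, a rule satisfies $N_C(t)=O(t^{a})$ for some $a=a(C)<1$. Then
$$\Pi\{C:V(C)<K,\ N_C(t)=o(\log t)\}\le\sqrt{8\epsilon}.$$
Furthermore, every problem satisfies $1-\alpha\ge(1-\rho)^2/16$.

*Note 1:* With $\epsilon=0$, the theorem says that a uniformly good rule is sublogarithmic on a fraction of at most $\rho$. Giving up a fraction $\epsilon$ of the configurations adds at most $\sqrt{8\epsilon}$, regardless of $K$ and $\mathbf X$.

*Note 2:* In the example above, $1-\alpha=(1-\sqrt\rho)^2\sim(1-\rho)^2/4$ as $\rho\to1$. Thus the exponent 2 is best possible, and 16 cannot be replaced by a number below 4.

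The proof is in Appendix D.

## VI. Mixed Case with Many Arms

### A. Formulation

With more than two arms, the side observation may reveal some arms and not others. We group the configurations by the number $V$ of revealed arms.

### B. Bound for Arbitrary Rules

**Theorem 6 (Sperner-Type Bound).**

(a) For integers $1\le r<K$,
$$\alpha(\{V\ge r\})\le\beta_r+\frac{|\mathbf X|}{K}.$$
In particular, $\alpha\le1/e+|\mathbf X|/K$.

(b) There is an absolute constant $c_0$ such that, for all integers $1\le r\le h$,
$$\alpha(\{r\le V\le K-h\})\le\beta_r+c_0\sqrt{\frac{\log(2h/r)}{h}}.$$

*Note 1:* The bound in (b) does not involve $K$, $\mathbf X$, $F$, or $\nu$. Suppose, for instance, that between a quarter and three quarters of the arms are always revealed. Then no rule is sublogarithmic on more than a fraction $O(K^{-1/2})$ of the configurations. Without side observations, more than $1/e$ is achievable.

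*Note 2:* The upper bounds of Theorems 3 and 6 also hold for finite $\Theta$ and arbitrary $\nu$, if only configurations without ties are counted. Their proofs use only the means. Replace $\theta$ by $(\theta,z)$ with $z$ uniform on $(0,1)$, and add to each mean a multiple of $z$ smaller than every positive gap. Condition 3 then holds. An unambiguous set without ties lifts to one with the same measure and the same revealed arms.

The proof is in Appendix E.

### C. Example Achieving the Bound

**Theorem 7 (Tightness).** For all $1\le v<K$, there is a problem with unit-variance Gaussian rewards for which
$$\alpha(\{V=v\})>\max(\beta_v,\beta_{K-v}).$$

*Proof:* Let $\nu$ be uniform on $\Theta=(0,1)$. Call $\theta$ *high* if $\theta>1-v/K$, and divide the high interval into $n\ge v$ equal cells. Index the side values by the sets of $v-1$ cells, and let $G$ be uniform. Put
$$\mu_\theta(x)=\theta-1\{\theta\text{ lies in a cell belonging to }x\}.$$
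For each $x$ this is bounded and injective in $\theta$, so Conditions 1–3 hold.

Let $S$ consist of the configurations with exactly $v$ high arms, lying in distinct cells. At each $x$, at least one high arm is not penalized, so the best arm is high. Each high arm is best when $x$ consists of the cells of the other high arms. Thus $R(C)$ is the set of high arms, and their parameters determine $M_C$.

A member of $S$ that agrees with $C$ on $R(C)$ has no further high arms, so $S$ is unambiguous. Finally,
$$\Pi(S)=\binom Kv\Big(\frac vK\Big)^v\Big(1-\frac vK\Big)^{K-v}\prod_{j<v}\Big(1-\frac jn\Big)=\frac{\beta_v\beta_{K-v}}{\beta_K}\prod_{j<v}\Big(1-\frac jn\Big).$$
Since $\beta_K<\min(\beta_v,\beta_{K-v})$, a large $n$ gives the claim. ∎

Let $r+h\le K$, and consider the supremum of $\alpha(\{r\le V\le K-h\})$ over all $K$-armed problems. Theorem 7, with $v=r$ and with $v=K-h$, shows that it exceeds $\max(\beta_r,\beta_h)$. Theorem 6(b), with $\min(r,h)$ in place of $r$, shows that it is $O(\min(r,h)^{-1/2})$, and that it is $(1+o(1))\beta_r$ as $h/r\to\infty$.

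The alphabet in the example does not depend on $K$. Letting $K\to\infty$ and then $n\to\infty$ shows that $\beta_r$ cannot be lowered in Theorem 6(a) either.

## VII. Conclusion

Dropping uniform goodness can enlarge the set on which the inferior sampling time is bounded, but only by a limited amount. The limits depend on the number of arms that the side observation reveals. Table II collects them.

**Table II. Critical Fractions under Conditions 1–3**

| Setting | Result | Tightness |
|---|---|---|
| $V=1$ always | $\alpha=(1-1/K)^{K-1}$ | Exact for every such problem |
| $K=2$, $\rho\le1/4$ | $\alpha\le1/2+\rho$ | Attained for each $\rho$ |
| $K=2$, $\rho\ge1/4$ | $\alpha\le2\sqrt\rho-\rho$ | Attained for each $\rho$ |
| Any $K$ | $\alpha\le1-(1-\rho)^2/16$ | Exponent optimal already for $K=2$ |
| $r\le V\le K-h$, with $r\le h$ | At most $\beta_r+c_0\sqrt{\log(2h/r)/h}$ | Some problem exceeds $\beta_r$ if $r+h\le K$ |

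We have not determined the exact constant when $r$ and $h$ are comparable, nor the best coefficient of $\log t$ above the critical fraction.

## Appendix A. Proofs of Theorems 1 and 2

**Lemma 1.** Let $C$ be confusable with $C'$, and let $\bar I\ge\max_{i,x}I(\theta_i,\theta_i'|x)$. Put $s=G_{\min}t/4$. If $N_C(t)\le a<s-1$ and $N_{C'}(t)\le a'$ with $0<a'<s$, then
$$\bar Ia+\log2\ge\Big(1-\frac{1+a}{s}\Big)\log\frac s{a'}.\tag{1}$$
In particular, $N_C(t)=o(\log t)$ implies $N_{C'}(t)=t^{1-o(1)}$.

*Proof:* This is the standard change of measure; see, e.g., [19]. The two configurations differ only on arms that are never best under $C$. By the chain rule, the divergence between the laws of the first $t$ steps is at most $\bar Ia$.

Choose $x$ with $M_C(x)\ne M_{C'}(x)$. Let $A$ be the event that arm $M_C(x)$ is pulled at side value $x$ at least $s$ times. Markov's inequality gives $\mathsf P_{C'}(A)\le a'/s$.

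By Chebyshev's inequality, $x$ occurs fewer than $2s$ times with probability at most $1/s$. If it occurs at least $2s$ times and $A$ fails, then $T_{inf}(t)>s$ under $C$. Hence $\mathsf P_C(A)\ge1-(1+a)/s$.

By data processing, the divergence is at least $\mathsf P_C(A)\log(1/\mathsf P_{C'}(A))-\log2$. This proves (1). If $a=o(\log t)$, then (1) forces $\log(s/a')=o(\log t)$, which gives the last assertion. ∎

*Proof of Theorem 1:* Choose a compact $\Theta_0\subset\Theta$ with $\nu(\Theta_0)^K\ge1-\eta$. Let $\bar I$ bound $I$ on $\Theta_0^2$, and let $0<c<1/\bar I$. With $a=a'=c\log t$, inequality (1) fails for all $t$ beyond some $t_0(c,\bar I,G_{\min})$. For such $t$, the Borel set $\{C\in D\cap\Theta_0^K:N_C(t)\le c\log t\}$ is therefore unambiguous. If $I$ is bounded, the same argument applies with $\Theta_0=\Theta$.

The last assertion of Lemma 1 shows that $\{C:N_C(t)=o(\log t)\}$ is unambiguous as well. ∎

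*Proof of Theorem 2:* By Lusin's theorem, there is a compact unambiguous $S\subset D$ with $\Pi(S)\ge\alpha(D)-\eta$ on which $C\mapsto M_C$ and all the maps $C\mapsto Q_{f,C}$ are continuous. Here distribution functions carry the Lévy metric. Both $S_f$ and $S\setminus S_f$ are then compact.

Let $C\in S_f$ and $C'\in S\setminus S_f$. Since $S$ is unambiguous, they differ on some arm $f(x)$. Conditions 1 and 2 give $Q_{f,C}\ne Q_{f,C'}$. The supremum distance dominates the Lévy distance, so compactness yields a $\delta>0$ with
$$\|Q_{f,C}-Q_{f,C'}\|_\infty>2\delta$$
for all such $f$, $C$, and $C'$.

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $s$ i.i.d. observations differs from the true one by more than $\delta$ in supremum norm with probability at most $2e^{-2s\delta^2}$. Choose $s_0$ with $\sum_{s\ge s_0}2e^{-2s\delta^2}\le\frac12$, and run Algorithm 1 under $C\in S$.

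A trial of $f=M_C$ makes no inferior pull, and it lasts forever with probability at least $\frac12$. A trial of $f\ne M_C$ continues beyond step $s\ge s_0$ only if $\|\hat Q_s-Q_{f,C}\|_\infty>\delta$. Its expected length is thus at most $s_0+1$. Each trial uses fresh observations, so the expected number of cycles is at most 2. Hence $N_C(t)\le2K^{|\mathbf X|}(s_0+1)$ for all $t$. ∎

## Appendix B. Certificates

In the remaining appendices, $S$ is an unambiguous set. By inner regularity, we may assume that each of the finitely many sets $\{C\in S:R(C)=J\}$ is compact. This makes the events below measurable.

A *partial configuration* assigns parameters to some of the arms. Its revealed arms are those that are best, among the arms present, at some $x$. A *certificate* is the restriction of a configuration $C\in S$ to $R(C)$, with the arm indices retained. A partial configuration *contains* a certificate if it extends it.

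**Lemma 2.** If $C'\in\Omega$ contains a certificate on a set of arms $J\ne R(C')$, then some member of $S$ is confusable with $C'$, and so $C'\notin S$. Consequently, each $C\in S$ contains exactly one certificate, namely its restriction to $R(C)$.

*Proof:* Some $C\in S$ has $R(C)=J$ and agrees with $C'$ on $J$. The maps $M_C$ and $M_{C'}$ have different ranges, so they differ. ∎

Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$. Let $(i_1,\dots,i_K)$ be an independent uniform permutation of the arms. For $m\le K$, let $C^m$ assign $\xi_j$ to arm $i_j$ for each $j\le m$. Then $C^K$ has law $\Pi$, and the pairs $(i_j,\xi_j)$ are exchangeable. From now on, $\mathsf P$ and $\mathsf E$ refer to this construction, and $1_S$ means $1\{C^K\in S\}$.

Call a finite set $B\subset\Theta$ without ties *reduced* if each of its elements is the best element of $B$ at some $x$. Put
$$H(B)=\Big\{\theta:\mu_\theta(x)<\max_{\vartheta\in B}\mu_\vartheta(x)\text{ for all }x\Big\},\qquad w(B)=\nu(H(B)).$$

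For every $m\ge1$, let $B_m$ consist of those of $\xi_1,\dots,\xi_m$ that are best among them at some $x$. The set $B_{m+1}$ is a fixed function of $B_m$ and $\xi_{m+1}$. Hence $(B_m)$ is a time-homogeneous Markov chain.

A subsample equals $B_m$ exactly when it is reduced and all the other points lie in its set $H$. Let $\lambda$ be the measure on reduced sets whose restriction to sets of size $v$ is induced by $\nu^v$. Then $B_m$ has $\lambda$-density
$$p_m(B)=\binom mv\,w(B)^{m-v},\qquad v=|B|\le m,\tag{2}$$
where $0^0=1$. We set $p_m(B)=0$ for $|B|>m$.

## Appendix C. Proofs of Theorems 3 and 4

Let $A_i$ be the set of $\theta$ such that assigning $\theta$ to arm $i$ alone gives a certificate. Put $b_i=1-\nu(A_i)$ and $b=K^{-1}\sum_ib_i$.

**Lemma 3.** $\Pi(S\cap\{V=1\})\le K(1-b)b^{K-1}$.

*Proof:* Let $q(\theta)=\nu\{\vartheta:\mu_\vartheta(x_1)\le\mu_\theta(x_1)\}$. It is uniform on $[0,1]$ under $\nu$. Put $a_i(u)=\nu\{\theta\notin A_i:q(\theta)\le u\}$. This function is Lipschitz, with $a_i(1)=b_i$ and $a_i(u)\le u\wedge b_i$.

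By Lemma 2, on $S\cap\{V=1\}$ exactly one arm $i$ has $\theta_i\in A_i$, and that arm has the largest value of $q$. Write $e_k$ for the elementary symmetric polynomial of degree $k$. Then
$$\Pi(S\cap\{V=1\})\le\sum_i\int_0^1(1-a_i')\prod_{j\ne i}a_j\,du=\int_0^1e_{K-1}(a_1,\dots,a_K)\,du-\prod_ib_i\le\Phi,$$
where
$$\Phi(b_1,\dots,b_K):=\int_0^1e_{K-1}(u\wedge b_1,\dots,u\wedge b_K)\,du-\prod_ib_i.$$

We show that equalizing the $b_i$ does not decrease $\Phi$. Its partial derivatives are continuous and are given by
$$\partial_i\Phi=\int_{b_i}^1e_{K-2}\big((u\wedge b_l)_{l\ne i}\big)\,du-\prod_{l\ne i}b_l.$$

Suppose that the coordinates are not all equal. Let the largest value $y$ be taken by $k$ coordinates, including $b_j$. Let $b_i=z$ be the next largest value. Let $c$ be the product of all coordinates other than $b_i$ and the $k$ largest.

For $u\ge y$, the integrand for $i$ is at least the integrand for $j$. For $z\le u\le y$, the integrand for $i$ is at least $kcu^{k-1}$. Therefore
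$$\partial_i\Phi-\partial_j\Phi\ge c(y^k-z^k)-cy^k+czy^{k-1}=cz(y^{k-1}-z^{k-1})\ge0.$$

We may thus lower all the largest coordinates together and raise all the next largest together, keeping the sum fixed, until the two groups meet. This does not decrease $\Phi$. After finitely many such steps we reach $\Phi(b,\dots,b)=K(1-b)b^{K-1}$. ∎

*Proof of the bound in Theorem 3:* The bound of Lemma 3 is largest at $b=1-1/K$. ∎

*Proof of the bound in Theorem 4:* By Lemma 2, a member of $S$ with $V=2$ has $\theta_1\notin A_1$ and $\theta_2\notin A_2$. Since $b_1b_2\le b^2$, Lemma 3 gives
$$\Pi(S)\le\min(\rho,b^2)+2b(1-b).$$
The right side increases on $[0,\sqrt\rho]$ and equals $\rho+2b(1-b)$ afterwards. Its maximum is at $b=\max(\sqrt\rho,\frac12)$. ∎

## Appendix D. Proof of Theorem 5

Put $g=\Pi(S\cap\{V<K\})$. For a reduced set $B$ with $|B|\le K$, let $\zeta(B)$ be the probability that assigning its elements to uniformly chosen distinct arms gives a certificate. Then
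$$g\le\int_{|B|<K}\zeta\,p_K\,d\lambda.$$

Let $\mathcal F$ be the set of configurations $C$ for which, after arm $M_C(x_1)$ is deleted, the revealed part of what remains is a certificate. This certificate omits a revealed arm of $C$. By Lemma 2, some member of $S$ is confusable with each $C\in\mathcal F$, and $\mathcal F\cap S=\emptyset$.

Let $\Delta(B)=\nu\{\theta:\mu_\theta(x_1)>\max_{\vartheta\in B}\mu_\vartheta(x_1)\}$. Exchangeability gives
$$\Pi(\mathcal F)=K\int\zeta\,\Delta\,p_{K-1}\,d\lambda.$$
The variable $\Delta(B_m)$ is the minimum of $m$ independent uniform variables, so its density is at most $m$.

For $d=K-|B|\ge1$, put $z=Kw(B)/d$. By (2), $p_K=zp_{K-1}$, and
$$z^3p_{K-1}=\frac{K^2(d+1)(d+2)}{(K+1)(K+2)d^2}\,p_{K+2}\le\frac{6K}{K+2}\,p_{K+2}.$$

Fix $\tau>0$, and put $y(B)=\tau K\Delta(B)$. On $\{y>1\}$ we use the elementary inequality $z\le y+4z^3/(27y^2)$. This gives
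$$\begin{aligned}
g&\le\mathsf P\{y(B_K)\le1\}+\tau\Pi(\mathcal F)+\frac{8K}{9(K+2)}\,\mathsf E\big\{y(B_{K+2})^{-2};\,y(B_{K+2})>1\big\}\\
&\le\frac1\tau+\tau\Pi(\mathcal F)+\frac8{9\tau}.
\end{aligned}$$
Optimizing over $\tau$, we obtain
$$g\le\sqrt{8\,\Pi(\mathcal F)}.\tag{3}$$

For the first assertion, let $S$ approximate the set $\{C:N_C(t)=o(\log t)\}$ from inside. By Lemma 1, $N_C(t)=t^{1-o(1)}$ on $\mathcal F$. Hence $\Pi(\mathcal F)\le\epsilon$, and (3) gives the claim.

For the second, take any unambiguous $S$. We have $\Pi(S)\le\rho+g$ and $\Pi(\mathcal F)\le1-\Pi(S)$. Thus
$$1-\rho\le1-\Pi(S)+\sqrt{8(1-\Pi(S))}\le4\sqrt{1-\Pi(S)}.\qquad∎$$

## Appendix E. Proof of Theorem 6

Let $\chi_m$ indicate that $C^m$ contains a certificate, and put $u_m=\mathsf E\{\chi_m\}$. The sequence $u_m$ is nondecreasing and lies in $[0,1]$.

Let $\mathcal G_m$ be the event that $C^m$ contains exactly one certificate, and that this certificate is the restriction of $C^m$ to its revealed arms. By Lemma 2, $\{C^K\in S\}\subset\mathcal G_K$.

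Lemma 4 supplies the constant $\beta_r$, with an error of $u_m-u_{m-1}$. Lemmas 5 through 7 allow this error to be averaged over $m$.

**Lemma 4.** For $1\le r<m\le K$,
$$\mathsf P(\mathcal G_m,\ |B_m|\ge r)\le\beta_r+u_m-u_{m-1}.$$

*Proof:* We first select exactly $r$ elements from any sample of size at least $r$ without ties. List the best element at $x_1$, then the best at $x_2$, and so on through $\mathbf X$, allowing repetitions. Then list all the elements in decreasing order of their means at $x_1$. Stop as soon as $r$ distinct elements have appeared. Let $Z_m$ be the set selected from $\xi_1,\dots,\xi_m$. If $|B_m|\ge r$, then $Z_m\subset B_m$.

For an $r$-set $Z$, run this procedure on $Z$ alone. Let $H'(Z)$ be the set of $\theta$ that are strictly worse than the listed element at every step performed, at the side value used in that step.

A sample containing $Z$ selects $Z$ if and only if all its other elements lie in $H'(Z)$. Indeed, if they do, then the two runs coincide. Conversely, if only elements of $Z$ are listed, then every step agrees with the run on $Z$ alone, and the other elements are worse at each step.

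Put $\omega=\nu(H'(\{\xi_1,\dots,\xi_r\}))$. Exactly one $r$-subset of $\xi_1,\dots,\xi_{r+j}$ is selected, so
$$\mathsf E\{\omega^j\}=\binom{r+j}{r}^{-1}=\int_0^1(1-o)^j\,ro^{r-1}\,do,\qquad j\ge0.$$
A law on $[0,1]$ is determined by its moments, so $1-\omega$ has density $ro^{r-1}$. This is the argument of [17]. It follows that $O:=1-\nu(H'(Z_{m-1}))$ has density
$$r\binom{m-1}{r}o^{r-1}(1-o)^{m-1-r}.$$
The same characterization of the selected set shows that $\xi_m\notin Z_m$ if and only if $\xi_m\in H'(Z_{m-1})$.

Let $\chi_m^{-j}$ indicate that $C^m$ still contains a certificate after arm $i_j$ is deleted. Always $\chi_m^{-j}\le\chi_m$. On $\mathcal G_m\cap\{|B_m|\ge r\}$, deleting any selected arm destroys the only certificate. Hence
$$r\,1\{\mathcal G_m,\ |B_m|\ge r\}\le\sum_{j\le m:\,\xi_j\in Z_m}(\chi_m-\chi_m^{-j}).$$

By exchangeability, the expectation of the right side is
$$\begin{aligned}
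ru_m-m\,\mathsf E\{\chi_{m-1}1\{\xi_m\in Z_m\}\}&=ru_m-m\,\mathsf E\{\chi_{m-1}O\}\\
&\le r(u_m-u_{m-1})+\mathsf E\{(r-mO)^+\}.
\end{aligned}$$

The derivative of $o^r(1-o)^{m-r}$ is $(r-mo)o^{r-1}(1-o)^{m-1-r}$. Therefore
$$\frac1r\,\mathsf E\{(r-mO)^+\}=\binom{m-1}{r}\Big(\frac rm\Big)^r\Big(1-\frac rm\Big)^{m-r}=\frac{r^r}{r!}\Big(1-\frac rm\Big)^{m-r}\prod_{j=1}^r\Big(1-\frac jm\Big).$$
This is at most $\beta_r$, because
$$\sum_{j=1}^r\log\Big(1-\frac jm\Big)\le\int_0^r\log\Big(1-\frac sm\Big)ds=-r-(m-r)\log\Big(1-\frac rm\Big).\qquad∎$$

*Proof of Theorem 6(a):* A certificate involves at most $|\mathbf X|$ arms. Given $C^K$, the last arm $i_K$ is uniform. It belongs to a given certificate with probability at most $|\mathbf X|/K$. Thus $u_K-u_{K-1}\le|\mathbf X|/K$, and Lemma 4 with $m=K$ gives the result. ∎

From now on, $S\subset\{r\le V\le K-h\}$. We may assume that $K\ge r+h$, since otherwise this set is empty. We may also assume that $h\ge16$, since otherwise (b) is trivial for $c_0\ge5$. By (2), $w(B_K)>0$ almost surely on $S$.

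**Lemma 5.** For $m\le K$ and every nonnegative measurable function $g$ on reduced sets,
$$\mathsf E\{1_{\mathcal G_m}g(B_m)\}\ge\mathsf E\Big\{1_S\,g(B_K)\frac{p_m(B_K)}{p_K(B_K)}\Big\}.$$

*Proof:* Fix $v\le m$, and put $B=\{\xi_1,\dots,\xi_v\}$. Let $\mathcal A$ be the event that $C^v$ is itself a certificate and $w(B)>0$.

On $\mathcal A$, condition on $C^v$ and draw the later parameters independently from $\nu(\cdot\mid H(B))$. Let $\pi_m$ be the conditional probability that $C^m$ contains no other certificate. Adding arms cannot remove a certificate, so $\pi_m\ge\pi_K$.

By exchangeability,
$$\mathsf E\{1_{\mathcal G_m}g(B_m);\,|B_m|=v,\ w(B_m)>0\}=\mathsf E\{1_{\mathcal A}\,g(B)p_m(B)\pi_m\}\ge\mathsf E\{1_{\mathcal A}\,g(B)p_m(B)\pi_K\}.$$
Apply the same identity with $K$ in place of $m$, to the function $gp_m/p_K$. Since $\{C^K\in S\}\subset\mathcal G_K$, summing over $v\le m$ proves the lemma. ∎

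For an integer $k\ge1$, define
$$\Lambda_m(B)=w(B)^{2k}\binom{m+2k}{|B|}\Big/\binom m{|B|}$$
when $|B|\le m$, and $\Lambda_m(B)=0$ otherwise. Thus $\Lambda_mp_m\le p_{m+2k}$, with equality when $|B|\le m$.

**Lemma 6.** $\mathsf E\big\{\max_{m\le K}(1\vee\Lambda_m(B_m))^{1/2}\big\}\le2$.

*Proof:* Fix $y>0$, and put $Y_m=\{B:\Lambda_m(B)\ge y\}$. Let $g_m(B)$ be $1\{B\in Y_m\}$ times the probability that the chain started at $B$ is outside $Y_{m+j}$ after $j$ steps, for every $1\le j\le K-m$. Decomposing according to the last visit gives
$$\mathsf P(\exists m\le K:B_m\in Y_m)=\sum_m\int g_mp_m\,d\lambda\le\frac1y\sum_m\int g_mp_{m+2k}\,d\lambda.$$
By time homogeneity, the last sum equals $\mathsf P(\exists m\le K:B_{m+2k}\in Y_m)$, which is at most 1. The expectation in the lemma is therefore at most $1+\int_1^\infty z^{-2}\,dz=2$. ∎

For a reduced set $B$ with $w(B)>0$ and $v=|B|\le K-h$, write
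$$d=K-v,\qquad\kappa=\sqrt{Kd/v},\qquad\sigma=\sqrt{vd/K},$$
$$\gamma=\log\frac{p_K(B)}{p_{K-1}(B)},\qquad\Psi=\sigma(1+\kappa\gamma^+).$$
These quantities satisfy
$$\kappa\ge\sqrt h\ge4,\qquad\kappa\sigma=d,\qquad v\kappa/K=\sigma,\qquad\sigma^2\ge\tfrac12\min(v,d).$$

By (2), $\log(p_m/p_{m-1})=\log w+\log(m/(m-v))$. For real $m\ge K-d/2$, the derivative of the right side has absolute value $v/(m(m-v))\le4/\kappa^2$. Summing the increments gives
$$\Big|\log\frac{p_{K+j}}{p_K}-j\gamma\Big|\le\frac{4j^2}{\kappa^2}\qquad\text{for all integers }j\ge-d/2.\tag{4}$$

In expectations containing $1_S$, all these functions are evaluated at $B_K$.

**Lemma 7.** With $c_1=4096$, every $s\ge1$ satisfies
$$\mathsf E\{1_S\Psi;\ s\le\min(V,K-V)<2s\}\le c_1.$$

*Proof:* On $\mathcal G_m\cap\{\xi_m\in B_m\}$, the first of $C^1,C^2,\dots$ to contain a certificate is $C^m$. These events are therefore disjoint for $m=1,\dots,K$. Lemma 6, exchangeability, and Lemma 5 give
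$$\begin{aligned}
2&\ge\sum_{m\le K}\mathsf E\Big\{1_{\mathcal G_m}\frac{|B_m|}{m}\,(1\vee\Lambda_m(B_m))^{1/2}\Big\}\\
&\ge\mathsf E\Big\{1_S\,\frac VK\sum_{m=V}^K\frac{\max(p_m,\sqrt{p_mp_{m+2k}})}{p_K}\Big\}.
\end{aligned}\tag{5}$$

Let $k\in\{1,2,4,\dots\}$, and consider the class of sets with $4k\le\kappa<8k$. Take $m=K-j$ with $0\le j\le k/2$. Then $j\le\kappa/8=d/(8\sigma)\le d/2$, so (4) applies.

If $\gamma\le0$, then $\log(p_m/p_K)\ge-4j^2/\kappa^2\ge-1/16$. If $\gamma>0$, then
$$\log\frac{\sqrt{p_mp_{m+2k}}}{p_K}\ge(k-j)\gamma-\frac{2\big(j^2+(2k-j)^2\big)}{\kappa^2}\ge\frac{k\gamma}2-\frac12.$$

In either case, the corresponding summand in (5) is at least
$$e^{-1/2}(1+k\gamma^+/2)\ge(1+\kappa\gamma^+)/32.$$
There are at least $k/2>\kappa/16$ such summands. Since $v\kappa/K=\sigma$, we conclude that
$$\mathsf E\{1_S\Psi;\ 4k\le\kappa<8k\}\le1024.$$

It remains to count the classes. If $s\le v<2s$ and $v\le K/2$, then $d/v\in(K/(4s),K/s)$. If $s\le d<2s$ and $v>K/2$, then $d/v\in(s/K,4s/K)$. In each case $\kappa$ varies by a factor of at most 2, and so meets at most two classes. There are at most four classes in all. ∎

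*Proof of Theorem 6(b):* First consider $S\cap\{V\ge h\}$. There $\min(V,K-V)\ge h$, and $\Psi\ge\sigma\ge\sqrt{\min(V,K-V)/2}$. Lemma 7 with $s=2^ih$ gives
$$\Pi(S\cap\{V\ge h\})\le\sum_{i\ge0}c_1\sqrt{\frac2{2^ih}}\le\frac{5c_1}{\sqrt h}.\tag{6}$$

Now let $S'=S\cap\{V<h\}$. Put
$$L=\log_2(2h/r),\qquad\ell=\Big\lceil\tfrac14\sqrt{h/L}\,\Big\rceil.$$
Then $1\le L\le h$ and $\ell\le\sqrt h/2$. The range $r\le V<h$ is covered by at most $L$ intervals of the form $[s,2s)$. Hence Lemma 7 gives $\mathsf E\{1_{S'}\Psi\}\le c_1L$.

For $0\le j<\ell$ we have $K-j>r$. Lemma 5 with $g(B)=1\{|B|\ge r\}$, followed by Lemma 4, yields
$$\mathsf E\{1_{S'}\,p_{K-j}/p_K\}\le\beta_r+u_{K-j}-u_{K-j-1}.$$
Since $\ell\le\min(\kappa,d)/2$, inequality (4) also yields
$$1-\frac{p_{K-j}}{p_K}\le-\log\frac{p_{K-j}}{p_K}\le\ell\gamma^++\frac{4\ell^2}{\kappa^2}\le\frac{2\ell}\kappa(1+\kappa\gamma^+)=\frac{2\ell}d\Psi\le\frac{2\ell}h\Psi.$$

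Combine these two bounds and average over $j$. The increments of $u$ sum to at most 1, so
$$\Pi(S')\le\beta_r+\frac1\ell+\frac{2c_1L\ell}h\le\beta_r+(4+3c_1)\sqrt{L/h}.$$
Adding (6) completes the proof. ∎

## References

[1] C.-C. Wang, S. R. Kulkarni, and H. V. Poor, "Bandit problems with side observations," *IEEE Trans. Automat. Control*, vol. 50, pp. 338–355, 2005.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

[3] R. Agrawal, D. Teneketzis, and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Trans. Automat. Control*, vol. 34, pp. 258–267, 1989.

[4] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[5] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," arXiv:2206.02326.

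[6] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," in *Proc. NIPS*, 2014.

[7] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," in *Proc. AISTATS*, 2020.

[8] S. R. Kulkarni and G. Lugosi, "Finite-time lower bounds for the two-armed bandit problem," *IEEE Trans. Automat. Control*, vol. 45, pp. 711–714, 2000.

[9] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *Proc. COLT*, 2013.

[10] A. Salomon, J.-Y. Audibert, and I. El Alaoui, "Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem," arXiv:1112.3827.

[11] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, 1987.

[12] T. L. Lai and H. Robbins, "Asymptotically optimal allocation of treatments in sequential experiments," in *Design of Experiments: Ranking and Selection*, T. J. Santner and A. C. Tamhane, Eds., 1984, pp. 127–142.

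[13] J. Fox and L. Sauermann, "A completion of the proof of the edge-statistics conjecture," *Advances in Combinatorics*, 2020, arXiv:1809.01352.

[14] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, p. 299, 1966.

[15] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[16] R. O'Donnell and R. A. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, vol. 37, 2007.

[17] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[18] B. Efron, "The convex hull of a random set of points," *Biometrika*, vol. 52, 1965.

[19] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, 2019.

[20] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

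[21] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355.
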